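# An approximation dichotomy, under the Unique Games Conjecture, for interval data minmax regret on minor-closed classes of matroids over a finite field

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minmax regret version of the minimum cost matroid base problem with interval costs is studied. The midpoint algorithm approximates it within a ratio of 2, and we ask for which matroids this ratio can be improved. Fix a finite field of characteristic $p$ and a minor-closed class of matroids representable over it. If the class omits at least one GF($p$)-representable matroid, we give a randomized polynomial time algorithm with expected ratio at most $2-\varepsilon$, where $\varepsilon>0$ depends only on the field and on the omitted matroid. If the class omits none, then no constant ratio below 2 is achievable, even when all intervals equal $[0,1]$, assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

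*Keywords:* Robust optimization; Maximal regret; Approximation algorithms; Matroid minors; Hardness of approximation

## 1. Introduction

When costs are known only to lie in intervals, a solution can be judged by its *maximal regret*, the largest amount by which it can exceed the optimal cost. Minimizing this quantity is NP-hard already for spanning trees [1,2]. Kasperski and Zieliński [11] showed that a solution which is optimal for the midpoints of the intervals is a 2-approximation, and Conde [4] extended this to more general feasible sets. The argument uses no property of the feasible solutions. It therefore leaves open which structure of the feasible set allows a better ratio.

Little has been published on this question. Mastin, Jaillet and Chin [16] showed that the midpoint solution is within a factor of 2 even of the optimal mixed strategy. For spanning trees, Lee, Tsai and Wang [14] proved hardness of approximation within $1153/1152$. Kasperski and Zieliński [12] recently raised this bound to about $1.0026$, and obtained the bound $4/3$ for the assignment problem under the Unique Games Conjecture (UGC). The upper bound reported in [12] is still 2.

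In this paper, the feasible solutions are the bases of a matroid from a minor-closed class $\mathcal C$ of GF($q$)-representable matroids, where $q$ is a fixed power of a prime $p$. We prove two results.

* If $\mathcal C$ omits some GF($p$)-representable matroid, then a randomized polynomial time algorithm has a constant expected ratio smaller than 2 (Theorem 1). The intervals are arbitrary and no conjecture is needed.
* Otherwise, the ratio of 2 is best possible, assuming UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 2).

Under these assumptions, the midpoint algorithm is thus optimal for binary matroids, but it is not optimal for *any* proper minor-closed class of them. Such classes include the graphic, cographic, regular, even-cycle and even-cut matroids. A proof of UGC has been announced [18], but we keep it as an explicit hypothesis. Our improvement over 2 is very small, and we do not determine the best ratio for the classes in Theorem 1.

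The algorithm runs the greedy method on a few perturbations of the midpoint scenario. We show that if none of the results is substantially better than a 2-approximation, then some minors of the matroid have separations of large order which random sampling does not detect. The main step is to prove that an excluded minor rules out such separations. The proof does not use the matroid structure theorem announced in [6]. It borrows the use of Haussler's packing lemma from Davies et al. [5], and an induction in the style of Mader [15]. The hardness proof builds on the cut construction of Chawla et al. [3].

## 2. Problem formulation

Let $N$ be a matroid with ground set $E$, rank function $r$ and set of bases $\Phi$. It is given by a matrix or, for our algorithm, by an independence oracle. We follow the terminology of [19]. Each $e\in E$ has a rational cost interval $[\underline c_e,\bar c_e]$ with midpoint $m_e$ and half-length $\delta_e$. The product $\Gamma$ of these intervals is the set of *scenarios*. For $c\in\mathbb R^E$ we write $c(A)=\sum_{e\in A}c_e$ and $F^*(c)=\min_{Y\in\Phi}c(Y)$. We study the problem

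$$\text{ROB:}\quad \min_{X\in\Phi}Z(X),\qquad Z(X)=\max_{c\in\Gamma}\{c(X)-F^*(c)\}.$$

Throughout, $X^*$ is an optimal solution of ROB and $M$ is a base minimizing $m(M)$. A randomized algorithm has *expected ratio* $\rho$ if its output $X$ satisfies $\mathbb E\,Z(X)\le\rho Z(X^*)$ on every instance. The worst scenario is thus chosen after $X$ is known.

Let $C_t=\{e:c_e\le t\}$. By the greedy algorithm, a base $B$ is optimal for $c$ exactly when $|B\cap C_t|=r(C_t)$ for all $t$. For every base $B$ and every $t_0>\max_e|c_e|$,

$$c(B)=t_0\,r(E)-\int_{-t_0}^{t_0}|B\cap C_t|\,dt,\qquad F^*(c)=t_0\,r(E)-\int_{-t_0}^{t_0}r(C_t)\,dt. \tag{1}$$

Since $r$ is submodular, (1) gives

$$F^*(c\vee c')+F^*(c\wedge c')\ge F^*(c)+F^*(c'), \tag{2}$$

where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For an arbitrary set $A\subseteq E$ define

$$G(A)=\max_{Y\in\Phi}\{\delta(A\triangle Y)-m(Y)\}+m(M).$$

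**Proposition 1.** *The function $G$ is submodular and computable in polynomial time. For $X\in\Phi$ and $A,A'\subseteq E$,*

$$Z(X)=G(X)+m(X)-m(M),\qquad \delta(A\triangle M)\le G(A)\le G(A')+\delta(A\triangle A'). \tag{3}$$

**Proof.** The maximum of $c(X)-c(Y)$ over $\Gamma$ is $m(X)-m(Y)+\delta(X\triangle Y)$, which gives the equality. The inequalities follow by taking $Y=M$ and by the triangle inequality. Finally, $G(A)=\delta(A)+m(M)-F^*(c)$, where $c$ equals $\bar c$ on $A$ and $\underline c$ elsewhere. So $G$ is computable by the greedy algorithm, and it is submodular by (2). □

Relations (3) contain the argument of [11], since they give $Z(M)\le G(X^*)+\delta(M\triangle X^*)\le 2Z(X^*)$.

## 3. Separations in matroids with an excluded minor

Fix a nonempty GF($p$)-representable matroid $H$. Let $\mathcal N$ be the class of GF($q$)-representable matroids with no minor isomorphic to $H\oplus H^*$. This class is closed under minors and duality. All constants in this section may depend on $q$ and $H$. Only Proposition 7 is used later.

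We identify elements with their vectors in a representation and write $\langle A\rangle$ for the span of $A$. Two sets are *skew* if their spans meet only in zero. For $A\subseteq E$ and disjoint $S,T\subseteq E$, put

$$\lambda_N(A)=r(A)+r(E\setminus A)-r(E)=\dim(\langle A\rangle\cap\langle E\setminus A\rangle),$$

$$\kappa_N(S,T)=\min\{\lambda_N(A):S\subseteq A\subseteq E\setminus T\}.$$

We use the following standard facts [19]. The function $\lambda$ is submodular, invariant under duality, and does not increase under taking minors. It changes by at most 1 when one element is deleted, contracted, or moved to the other side. By Tutte's linking theorem, for each $e\notin S\cup T$ at least one of $N\backslash e$ and $N/e$ has the same value of $\kappa(S,T)$ as $N$.

A *clique of order $s$* is the cycle matroid of $K_s$, and a *dual clique* is its dual. In any representation of a clique with vertices $0,1,2,\dots$, the vectors can be rescaled so that edge $0u$ is $b_u$ and edge $uv$, $0<u<v$, is $b_u-b_v$, where the $b_u$ are independent.

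The first proposition turns a clique minor into a restriction. A similar statement appears in Geelen and Nelson [7, Section 5].

**Proposition 2.** *For all $k,t$ there is $s(k,t)\ge t$ with the following property. Suppose that a GF($q$)-representable matroid $N$ has a minor with ground set $S$ which is a clique of order at least $s(k,t)$, and that $\lambda_N(S)\le k$. Then there are a matching $I\subseteq S$ of the complete graph and a set $S'\subseteq S\setminus I$ such that $(N/I)|S'$ is a clique of order $t$, and $I\cup S'$ is skew to $E\setminus S$.*

**Proof.** Write the minor as $(N/C)|S$. Let $W=\langle S\rangle\cap\langle E\setminus S\rangle$ and $W_0=\langle S\rangle\cap\langle C\rangle\subseteq W$. After rescaling, edge $0u$ is $b_u$ and edge $uv$ is $b_u-b_v+z_{uv}$, where $z_{uv}\in W_0$ and the $b_u$ are independent modulo $W_0$. Discard at most $k$ nonzero vertices so that the remaining $b_u$ are independent modulo $W$.

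The vectors $z_{uv}$ take at most $q^k$ values. By Ramsey's theorem, if the order is large enough, there are remaining vertices $0<x_1<\dots<x_t<y_1<\dots<y_t$ on which $z_{uv}$ has a constant value $z$. Let $I=\{x_iy_i:1\le i\le t\}$ and $S'=\{x_iy_j:i<j\}$. Modulo $\langle I\rangle$, edge $x_iy_j$ equals $b_{y_i}-b_{y_j}$. The $2t-1$ vectors $b_{x_i}-b_{y_i}+z$ and $b_{y_1}-b_{y_j}$, $j>1$, span $\langle I\cup S'\rangle$ and are independent modulo $W$. Both assertions follow. □

We next show that in $\mathcal N$ a clique cannot be highly connected to a dual clique.

**Proposition 3.** *There is $k_0\ge1$ such that $\kappa_N(S,T)<k_0$ whenever $N\in\mathcal N$, the sets $S,T$ are disjoint, and $N|S$ and $N^*|T$ are cliques.*

**Proof.** Let $k=\kappa_N(S,T)$. We first remove each $e\notin S\cup T$, preserving $k$, $N|S$ and $N^*|T$.

* If $S$ spans $e$ in $N$, delete $e$. Then $\lambda_{N\backslash e}(A)=\lambda_N(A\cup\{e\})$ for $A\supseteq S$, so $k$ is preserved. A circuit and a cocircuit cannot meet in exactly one element, so $T$ does not span $e$ in $N^*$. Hence $N^*|T$ is preserved.
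* If $T$ spans $e$ in $N^*$, contract $e$. This is the dual case.
* Otherwise both operations preserve both cliques, and we use Tutte's linking theorem.

Now $E=S\cup T$ and $\lambda(S)=k$. While some element of $S$ lies outside $\langle T\rangle$, contract it and delete parallel copies within $S$. This leaves $N|S$ a clique, and it changes neither $\lambda(S)$ nor $N/S=(N^*|T)^*$. We reach $r(S)=k$. The dual procedure then gives $r_{N^*}(T)=k$.

Let $S_0$ and $T_0$ be spanning stars of the two cliques. Then $S_0\cup(T\setminus T_0)$ is a base of $N$. With respect to this base, and after scaling, the columns of $S\setminus S_0$ and $T_0$ form the matrix

$$\begin{pmatrix}U&P\\0&V^{\mathsf T}\end{pmatrix},$$

where the columns of $U$, and likewise those of $V$, are all the differences of two distinct unit vectors, one for each pair. Moreover, $\operatorname{rank}P=\lambda(S)=k$.

Denote a matroid of this form by $N(P)$, allowing $P$ to be rectangular. Contracting an element of $S_0$ deletes a row of $P$. Contracting a column of $U$ replaces two rows of $P$ by their sum. In both cases, deleting parallel copies restores the displayed form. Since $N(P)^*\cong N(P^{\mathsf T})$, the same two operations are available for columns. Also, the matroid represented by $[\,\mathrm{Id}\mid P\,]$ is a minor of $N(P)$.

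Take a nonsingular $k\times k$ matrix $P$, ordered so that $P_{11}\ne0$. Group the other columns into $p$-tuples having equal entries in row 1. Replace each tuple by its sum and delete the leftover columns. This gives $k'\ge(k-1)/p-q$ independent columns which vanish in row 1. Choose $k'$ rows which are independent on these columns, and treat them in the same way with respect to column 1. The result is block diagonal, with one block $P_{11}$ and another of rank at least $k'/p-q$.

Repeat this on a largest nonsingular submatrix of the second block, and at the end keep only the most frequent diagonal value. We obtain a nonzero multiple of an identity matrix whose size tends to infinity with $k$.

Let $[\,\mathrm{Id}\mid Q\,]$ represent $H\oplus H^*$ over GF($p$), with the entries of $Q$ written as integers in $\{1,\dots,p\}$. If $k$ is large enough, we can assign $Q_{ij}$ separate diagonal positions to each pair $(i,j)$ and delete the rest. Summing the rows with the same $i$ and the columns with the same $j$ gives a nonzero multiple of $Q$. This contradicts $N\in\mathcal N$. □

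**Proposition 4.** *There are $k_1,s_1$ with the following property. If $N\in\mathcal N$ has a minor $N_S\oplus N_T$, where $N_S$ is a clique on $S$ and $N_T$ is a dual clique on $T$, both of order at least $s_1$, then $\kappa_N(S,T)<k_1$.*

**Proof.** Put $k_1=k_0+4k_0(k_0+1)$ and $s_1=s(k_1,k_0+1)$. Take a counterexample with $|E|$ minimum. Clearly $E\ne S\cup T$.

Each $e\notin S\cup T$ can be removed while retaining the minor $N_S\oplus N_T$, and by minimality this brings $\kappa(S,T)$ below $k_1$. So there is a set $A_e$ with $S\subseteq A_e\subseteq E\setminus(T\cup\{e\})$ such that $\lambda_N(A_e)\le k_1$ and $\lambda_N(A_e\cup\{e\})\le k_1$. Hence $\kappa_N(S,T)=k_1$, and all these sets attain the minimum. By submodularity, so do $\bigcap_eA_e=S$ and $\bigcup_e(A_e\cup\{e\})=E\setminus T$. Thus $\lambda_N(S)=\lambda_N(T)=k_1$.

Apply Proposition 2 to $N$ and $S$, obtaining $I$ and $S'$. Since $I$ is skew to $E\setminus S$, we have $\lambda_{N/I}(A\setminus I)=\lambda_N(A)$ for all $A\supseteq S$. We can therefore apply Proposition 2 to $(N/I)^*$ and $T$, obtaining $J$ and $T'$. Let $N'=N/I\backslash J$. Then $N'|S'$ and $N'^*|T'$ are cliques of order $k_0+1$, and the same skewness argument gives

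$$\kappa_{N'}(S\setminus I,T\setminus J)=k_1. \tag{4}$$

By Proposition 3, there is a set $A\supseteq S'$, disjoint from $T'$, with $j=\lambda_{N'}(A)<k_0$.

The minor $N_S/I$ of $N'$ is the cycle matroid of a loopless complete multigraph with edge multiplicities at most 4. In any partition of its edges into two parts, one part is spanning. In the partition induced by $A$, the other part must have rank at most $j$. Since $S'\subseteq A$ has rank $k_0>j$ in $N_S/I$, it is the part outside $A$ that has rank at most $j$. So at most $2j(j+1)$ elements of $S\setminus I$ lie outside $A$. Dually, at most $2j(j+1)$ elements of $T\setminus J$ lie in $A$. Moving all these elements to the other side gives a separation with $\lambda\le j+4j(j+1)<k_1$, contrary to (4). □

The next proposition follows the argument of Davies et al. [5]. It uses two known results, both quoted in [5].

* (Geelen and Whittle [8].) For each $s$ there is $c_1$ such that a simple GF($q$)-representable matroid of rank $j$ with no clique minor of order $s$ has at most $c_1j$ elements.
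* (Haussler [10].) For each $c$ there is $c_2\ge1$ with the following property. If a family of subsets of $V$ has at most $cj$ distinct traces on every $j$-element set, $j\ge1$, and any two members have symmetric difference of size at least $t$, then it has at most $\max\{1,c_2|V|/t\}$ members.

The *nullity* of a matroid is its size minus its rank.

**Proposition 5.** *For all $s$ and $\beta>0$ there is $g$ such that, for every $n\ge1$, each GF($q$)-representable matroid with at most $n$ elements, nullity at least $\beta n$, and no circuit of size at most $g$ has a clique minor of order $s$.*

**Proof.** Suppose there is no such minor, and take a representation $[\,\mathrm{Id}\mid Q\,]$. Any two columns of $Q$ differ in at least $g-1$ rows, since otherwise there is a circuit of size at most $g$. Restricting the representation to $j$ rows gives a minor, up to loops, so the columns have at most $qc_1j$ distinct restrictions to these rows. Encode each column as the set of its pairs (row, entry). The matroid has a circuit, so $n>g$, and Haussler's bound gives $\beta n\le c_2qn/(g-1)$. This fails for large $g$. □

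**Proposition 6.** *For each $\beta\in(0,1)$ there is $g$ with the following property. Let $N\in\mathcal N$ and $D\subseteq E$. If $N/D$ has no circuit of size at most $g$, and $N|D$ has no cocircuit of size at most $g$, then $\lambda_N(D)\le\beta|E|$.*

**Proof.** Put $k=k_1$, $n_0=\lceil10k/\beta\rceil$, $t=\max\{s_1,n_0\}$ and $t'=s\bigl(\binom t2,t\bigr)$. Take $g\ge n_0$ large enough for Proposition 5 with parameters $t'$ and $\beta/2$. Write $n=|E|$ and $X=E\setminus D$.

Both $N/D$ and $(N|D)^*=N^*/X$ have nullity at least $\lambda_N(D)$. If $n<n_0$, then $N/D$ has no circuits, so $\lambda_N(D)=0$. For $n\ge n_0$ we prove by induction the stronger bound $\lambda_N(D)\le\beta n-5k$.

Suppose that $\lambda_N(D)>\beta n-5k\ge\beta n/2$. By Proposition 5, $N/D$ has a clique minor of order $t'$ on a set $S_1\subseteq X$, and $N|D$ has a dual clique minor of order $t$ on a set $T\subseteq D$. We may obtain the first minor with a contraction set that is independent in $N/D$, and the second with a deletion set that is coindependent in $N|D$. Performing all these deletions and contractions in $N$ gives a minor $N'$ on $S_1\cup T$ in which $N'/T$ is the clique and $N'|T$ is the dual clique.

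We have $\lambda_{N'}(S_1)\le|T|=\binom t2$. By Proposition 2, $N'$ has a minor which is the direct sum of $N'|T$ and a clique of order $t$ on some set $S$. Proposition 4 now gives a partition $(E_1,E_2)$ of $E$ with $S\subseteq E_1$, $T\subseteq E_2$ and $\lambda_N(E_1)<k$. Both parts have at least $n_0$ elements.

Let $N_i$ be the minor on $E_i$ obtained by contracting $D\setminus E_i$ and deleting $X\setminus E_i$. Then $N_i/(D\cap E_i)$ is a restriction of $N/D$, and $N_i|(D\cap E_i)$ is a contraction of $N|D$. So the induction hypothesis applies to $N_i$ and $D\cap E_i$.

Let $Y\subseteq E$. Since $\lambda_N(E_1)<k$, each of the numbers $r(Y\cap E_1)+r(Y\cap E_2)-r(Y)$ and $r(Y\cap E_i)-r_{N_i}(Y\cap E_i)$ lies in $[0,k]$. Hence

$$-k\le r(Y)-r_{N_1}(Y\cap E_1)-r_{N_2}(Y\cap E_2)\le2k.$$

Using this for $Y=D,X,E$ yields

$$\lambda_N(D)\le\lambda_{N_1}(D\cap E_1)+\lambda_{N_2}(D\cap E_2)+5k\le\beta n-5k,$$

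a contradiction. □

For $A,D\subseteq E$ let $\mu_N(A,D)=r(A)+r(D)-r(A\cup D)-r(A\cap D)\ge0$. We can now state how random sampling detects a separation of large order.

**Proposition 7.** *There are rational constants $\pi,\eta\in(0,1)$ with the following property. Let $N\in\mathcal N$ and $D\subseteq E$, and let $R$ contain each element of $E$ independently with probability $\pi$. Then*

$$\mathbb E\,\mu_N(R,D)+\mathbb E\,\mu_N(E\setminus R,D)\ge\eta\bigl(\lambda_N(D)-|E|/32\bigr).$$

**Proof.** Take $g$ from Proposition 6 for $\beta=1/64$, increased to a power of 2. Put $\pi=1/(128g)$, $\eta=\pi^g/g$, $n=|E|$ and $X=E\setminus D$.

Choose a maximal family $C_1,\dots,C_a$ of disjoint circuits of $N/D$, each of size at most $g$, whose union $C$ is independent in $N$. Extend $C$ to a basis $C\cup X'$ of $X$, with $X'\cap C=\emptyset$. By maximality, $X'$ contains no circuit of $N/D$ of size at most $g$. The restriction $N'=N|(X'\cup D)$ satisfies $\lambda_{N'}(D)\ge\lambda_N(D)-ga$.

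Apply the same procedure to $N'^*$, with $X'$ in the role of $D$. It produces $b$ disjoint circuits of $N'^*/X'=N^*/X$, each of size at most $g$. Their union is independent in $N'^*$, and hence in $N^*$. It also produces a set $D'\subseteq D$ such that $N''=N'/(D\setminus D')$ and $D'$ satisfy both hypotheses of Proposition 6. Consequently,

$$\lambda_N(D)-g(a+b)\le\lambda_{N''}(D')\le n/64. \tag{5}$$

Each $C_i$ is independent in $N$ and dependent in $N/D$, so there is a nonzero vector $z_i\in\langle C_i\rangle\cap\langle D\rangle$. These vectors are independent, because $C$ is. Note that

$$\mu_N(R,D)=\dim(\langle R\rangle\cap\langle D\rangle)-r(R\cap D).$$

Condition on $R\cap D$, and choose at least $a-|R\cap D|$ of the $z_i$ which are independent modulo $\langle R\cap D\rangle$. Each chosen $z_i$ with $C_i\subseteq R$ contributes one to $\mu_N(R,D)$. This event has conditional probability at least $\pi^g$. Thus $\mathbb E\,\mu_N(R,D)\ge\pi^g(a-\pi n)$.

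The same argument in $N^*$ gives $\mathbb E\,\mu_{N^*}(R,X)\ge\pi^g(b-\pi n)$, and $\mu_{N^*}(R,X)=\mu_N(E\setminus R,D)$. Adding the two bounds and using (5) completes the proof. □

## 4. A $(2-\varepsilon)$-approximation algorithm for problem ROB

Let $N\in\mathcal N$. Take $\pi$ and $\eta$ from Proposition 7, and put $\theta=\eta/200$ and $\varepsilon=\theta^2$. The algorithm first finds a set $K$ of elements on which it may be profitable to change the midpoint solution. It then perturbs the midpoint costs on $K$ and discourages changes elsewhere.

**Algorithm PM** (Perturbed Midpoint)

1. Compute a base $M$ minimizing $m(M)$.
2. Compute a minimizer $A^+$ of $G$ over the supersets of $M$, and a minimizer $A^-$ of $G$ over the subsets of $M$. Let $K=A^+\setminus A^-$.
3. For $e\in K$, set $a_e=m_e$ and $w_e=\delta_e$. For $e\in A^-$, set $a_e=\underline c_e$ and $w_e=0$. For $e\notin A^+$, set $a_e=\bar c_e$ and $w_e=0$.
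4. For $A\subseteq E$, let $c^A$ be the scenario equal to $a-\theta w$ on $A$ and to $a+\theta w$ elsewhere. Let $B_A$ denote the greedy base for $c^A$, with ties broken in a fixed order.
5. Draw $R\subseteq E$ by including each element independently with probability $\pi$.
6. **Return** a base with the smallest maximal regret among $M$, $B_\emptyset$, $B_E$, $B_R$ and $B_{E\setminus R}$.

Step 2 consists of two submodular minimizations, which take polynomial time [9]. All other steps need only a constant number of runs of the greedy algorithm.

If $Z(X^*)=0$, then $M$ is optimal. Otherwise, for the analysis, scale the costs so that $Z(X^*)=1$. In Propositions 8–10 we make the following assumption, which will lead to a contradiction:

$$\text{each of the five candidates has expected maximal regret greater than }2-\varepsilon. \tag{6}$$

For $Y\in\Phi$ define

$$h(Y)=a(Y)-a(M)=m(Y)-m(M)+\delta\bigl((Y\triangle M)\setminus K\bigr)\ge0,\qquad \ell(Y)=w(Y\triangle X^*).$$

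**Proposition 8.** *Under (6), we have $w(E)\le4$, $h(X^*)\le3\varepsilon$ and $\ell(M)\ge1-3\varepsilon$. Moreover, every $Y\in\Phi$ satisfies*

$$\ell(Y)\le1+h(Y),\qquad Z(Y)\le1+2\varepsilon+\ell(Y)+h(Y). \tag{7}$$

**Proof.** Let $d=\delta(M\triangle X^*)$ and $x=m(X^*)-m(M)\ge0$. By (3), $d\le G(X^*)=1-x$ and

$$2-\varepsilon<G(M)\le G(X^*)+d\le2-2x.$$

Hence $x\le\varepsilon/2$, $d\ge1-\varepsilon$ and $G(X^*)+d-G(M)\le\varepsilon$. Also $\delta(A^\pm\triangle M)\le G(A^\pm)\le G(M)\le2$, so $w(E)\le4$.

Let $U=M\cup X^*$. Submodularity and the choice of $A^+$ give $G(U\cap A^+)\le G(U)$. Applying (3) to the pairs $M,U\cap A^+$ and $U,X^*$, we get

$$G(M)\le G(X^*)+\delta(M\setminus X^*)+\delta\bigl((X^*\cap A^+)\setminus M\bigr)=G(X^*)+d-\delta(X^*\setminus A^+).$$

So $\delta(X^*\setminus A^+)\le\varepsilon$. For $U=M\cap X^*$ we similarly have $G(U\cup A^-)\le G(U)$, which gives $\delta(A^-\setminus X^*)\le\varepsilon$. Therefore

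$$\delta\bigl((M\triangle X^*)\setminus K\bigr)\le2\varepsilon,$$

and the bounds on $h(X^*)$ and $\ell(M)$ follow.

The first inequality in (7) follows from $\delta(Y\triangle X^*)-m(Y)+m(M)\le G(X^*)\le1$. For the second, (3) gives $Z(Y)\le1+\delta(Y\triangle X^*)+m(Y)-m(M)$, and we have $\delta(Y\triangle X^*)\le\ell(Y)+\delta((Y\triangle M)\setminus K)+2\varepsilon$. □

If $B$ is optimal for a vector $c$ with $|c_e-a_e|\le j\theta w_e$ for all $e$, then $c(B)\le c(M)$ implies

$$h(B)\le j\theta\,w(E)\le4j\theta. \tag{8}$$

Since $3\varepsilon\le\theta$, relations (6)–(8) give

$$\mathbb E\,\ell(B)\ge1-5\theta\qquad\text{for }B=B_\emptyset,\ B_E,\ B_R,\ B_{E\setminus R}. \tag{9}$$

Let $v_e=w_e$ for $e\in X^*$ and $v_e=-w_e$ otherwise, so that $v(Y)=w(X^*)-\ell(Y)$. For a real $t$ put

$$L_t=\{e:a_e+\theta w_e<t\},\qquad E_t=\{e:|a_e-t|<\theta w_e\},$$

$$N_t=(N/L_t)|E_t,\qquad D_t=E_t\setminus X^*.$$

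We ignore the finitely many values $t=a_e\pm\theta w_e$. The next two propositions bound the quantity $\Lambda=\int\lambda_{N_t}(D_t)\,dt$ from both sides.

**Proposition 9.** *Under (6), $\Lambda\ge\theta(1-14\theta)$.*

**Proof.** Define

$$\psi(x,y)=\min_{Y\in\Phi}\{h(Y)/\theta+x\,w(Y\cap X^*)+y\,w(Y\setminus X^*)\}.$$

Then $a(M)+\theta\psi(x,y)$ is the value of $F^*$ at the vector equal to $a+x\theta w$ on $X^*$ and to $a+y\theta w$ elsewhere. For $(x,y)=(1,1),(-1,-1),(1,-1),(-1,1)$, the level sets of this vector are $L_t$, $L_t\cup E_t$, $L_t\cup D_t$ and $L_t\cup(E_t\setminus D_t)$, respectively. By (1),

$$\Lambda/\theta=\psi(1,1)+\psi(-1,-1)-\psi(1,-1)-\psi(-1,1). \tag{10}$$

Write $W=w(X^*)$. Substituting $Y=M$ and $Y=X^*$, respectively, gives

$$\psi(1,-1)\le W-1+\theta,\qquad \psi(-1,1)\le3\theta-W.$$

The bases $B_\emptyset$ and $B_E$ attain $\psi(1,1)$ and $\psi(-1,-1)$. Substituting them and using (9), we obtain

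$$\psi(2,0)\le\psi(1,1)+W-1+5\theta,\qquad \psi(0,-2)\le\psi(-1,-1)+W-1+5\theta.$$

On the other hand, $\psi(0,0)=0$, and (7) with $\theta\le1/2$ gives $\psi(2,-2)\ge2W-2$. By (2),

$$\psi(2,0)+\psi(0,-2)\ge\psi(2,-2)+\psi(0,0)\ge2W-2.$$

Hence $\psi(1,1)+\psi(-1,-1)\ge-10\theta$. Inserting these bounds into (10) proves the claim. □

**Proposition 10.** *Under (6), $\Lambda\le\theta/4+68\theta^2/\eta$.*

**Proof.** Fix $A\subseteq E$. Put $c=c^A$, $B=B_A$ and $c'=c+2\theta v$, and let $B'$ be optimal for $c'$. By (7) and (8), $\ell(B')\le1+12\theta$. Since $c(B)\le c(B')$,

$$c'(B)-F^*(c')\le2\theta\bigl(v(B)-v(B')\bigr)\le2\theta\bigl(1+12\theta-\ell(B)\bigr). \tag{11}$$

Let $C$ and $C'$ be the level sets of $c$ and $c'$ at $t$. As $|B\cap C|=r(C)$, we have

$$|B\cap C'|=|B\cap C\cap C'|+|B\cap(C\cup C')|-r(C)\le r(C\cap C')+r(C\cup C')-r(C).$$

That is, $r(C')-|B\cap C'|\ge\mu_N(C,C')$.

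Here $C=L_t\cup(A\cap E_t)$, and the choice of $v$ ensures that $C'\cap E_t=D_t$ for every $A$. By submodularity, $\mu_N(C,C')$ does not increase when we add to $C'$ an element of $C$, or remove from $C'$ an element outside $C$. Such steps turn $C'$ into $L_t\cup D_t$. Therefore

$$r(C')-|B\cap C'|\ge\mu_N(C,L_t\cup D_t)=\mu_{N_t}(A\cap E_t,D_t).$$

Integrating over $t$ and using (1) and (11), we get

$$\int\mu_{N_t}(A\cap E_t,D_t)\,dt\le2\theta\bigl(1+12\theta-\ell(B_A)\bigr).$$

Add these inequalities for $A=R$ and $A=E\setminus R$, and take expectations. By (9), the right-hand side is at most $68\theta^2$. Each $N_t$ belongs to $\mathcal N$, and $\int|E_t|\,dt=2\theta w(E)\le8\theta$. So, by Proposition 7, the left-hand side is at least $\eta(\Lambda-\theta/4)$. □

This gives the first main result.

**Theorem 1.** *Let $q$ be a power of a prime $p$, and let $H$ be a nonempty GF($p$)-representable matroid. There is $\varepsilon=\varepsilon(q,H)>0$ such that Algorithm PM runs in polynomial time and has expected ratio at most $2-\varepsilon$ for problem ROB on GF($q$)-representable matroids with no minor isomorphic to $H$.*

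**Proof.** Every such matroid belongs to $\mathcal N$. Under (6), Proposition 9 gives $\Lambda\ge0.93\,\theta$, while Proposition 10 gives $\Lambda\le0.59\,\theta$. So (6) is false, and one of the five candidates has expected maximal regret at most $(2-\varepsilon)Z(X^*)$. The output is never worse than that candidate. □

By Markov's inequality, the best of $O(j/\varepsilon)$ independent runs has ratio at most $2-\varepsilon/2$ with probability at least $1-2^{-j}$.

As an illustration, take the tight example of [11], which is a rank one matroid with intervals $[1,1]$, $[0,2]$, $[0,2]$. If $M=\{e_2\}$, then $A^-=\emptyset$, so $e_2\in K$. The candidate $B_\emptyset$ is then the optimal solution $\{e_1\}$.

## 5. Classes for which the ratio of 2 is best possible

A *unique game* consists of a loopless multigraph with vertex set $V$ and, for each edge $uv$, a permutation $\sigma_{uv}=\sigma_{vu}^{-1}$ of $\{1,\dots,k\}$. A labeling $(i_v)_{v\in V}$ satisfies $uv$ if $\sigma_{uv}(i_u)=i_v$. UGC [13] states that for every $\gamma>0$ there is $k$ for which it is NP-hard to distinguish the following cases:

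* *Yes:* some labeling satisfies at least a fraction $1-\gamma$ of the edges.
* *No:* every labeling satisfies at most a fraction $\gamma$ of the edges.

For $f:\{0,1\}^k\to\{0,1\}$, the *influence* of a coordinate is the probability that flipping it in a uniformly random input changes $f$. Let $\mathrm{Inf}(f)$ be the sum of the influences. Fix a small $\alpha>0$ with $1/\alpha$ an integer. By the Kahn–Kalai–Linial theorem in its edge-isoperimetric form [17, Section 9.6], there is $\tau=\tau(\alpha)>0$ such that every $f$ with mean in $[\alpha/2,1-\alpha/2]$ and $\mathrm{Inf}(f)\le4/\alpha^2$ has a coordinate of influence at least $\tau$. Put $\xi=\lceil64/(\alpha\tau)\rceil$ and choose

$$0<\gamma<\min\{\alpha/\xi,\ (\alpha/4)(\alpha^2\tau/32)^2\}.$$

Given a game with vertex degrees $d_v\ge1$, let $\Omega=V\times\{0,1\}^k$. Give node $(v,x)$ the weight $d_v$. Write $d(U)$ for the weight of $U\subseteq\Omega$, and put $d_0=d(\Omega)$. As in [3], we build a graph on $\Omega$ with two kinds of edges.

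* If $x$ and $y$ differ in one coordinate, join $(v,x)$ and $(v,y)$ by an edge of capacity $\alpha d_v$.
* For each edge $uv$ of the game and each $x$, join $(u,x)$ and $(v,y)$ by an edge of capacity $\xi$, where $y_{\sigma_{uv}(i)}=x_i$ for all $i$.

Let $\mathrm{cut}(U)$ be the total capacity of the edges with exactly one end in $U$, and let $U_v=\{x:(v,x)\in U\}$. The following proposition adapts the analysis of [3].

**Proposition 11.** *In the Yes case, a labeling witnessing it defines a set $U=\{(v,x):x_{i_v}=0\}$ with $\mathrm{cut}(U)\le\alpha d_0$. In the No case, every $U$ with $\mathrm{cut}(U)\le d_0$ satisfies*

$$\sum_vd_v\min\{|U_v|,2^k-|U_v|\}\le\alpha d_0. \tag{12}$$

**Proof.** Let $f_v$ be the indicator function of $U_v$. Let $\phi_{uv}$ be the fraction of the $2^k$ edges created for $uv$ that are cut by $U$. For a uniformly random oriented edge $(u,v)$ of the game,

$$\mathrm{cut}(U)=\frac{d_0}{2}\bigl(\alpha\,\mathbb E\,\mathrm{Inf}(f_u)+\xi\,\mathbb E\,\phi_{uv}\bigr).$$

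In the Yes case, $\mathrm{Inf}(f_u)=1$ and $\mathbb E\,\phi_{uv}\le\gamma$, which proves the first assertion.

Suppose that $\mathrm{cut}(U)\le d_0$ and (12) fails. Then the mean of $f_u$ lies in $[\alpha/2,1-\alpha/2]$ with probability at least $\alpha$. By Markov's inequality, the events $\mathrm{Inf}(f_u)>4/\alpha^2$, $\mathrm{Inf}(f_v)>16/\alpha^2$ and $\phi_{uv}>\tau/4$ have probabilities at most $\alpha/2$, $\alpha/8$ and $\alpha/8$. So, with probability at least $\alpha/4$, the mean lies in this range and none of the three events occurs. In that case some coordinate $i$ has influence at least $\tau$ in $f_u$, and $\sigma_{uv}(i)$ has influence at least $\tau-2\phi_{uv}\ge\tau/2$ in $f_v$.

Label each vertex independently by a uniformly random coordinate of influence at least $\tau/2$, or arbitrarily if there is none. Both ends of an edge as above have at most $32/(\alpha^2\tau)$ such coordinates. The expected fraction of satisfied edges therefore exceeds $\gamma$, so we are not in the No case. □

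We now extend the graph to a directed network. Replace each edge by two opposite arcs of the same capacity. Add a copy $(v,x)'$ of each node $(v,x)$, and join the two by opposite arcs of capacity $d_v$. Finally, add an arc of capacity $d_v$ from $(v,x)'$ to $(v,y)'$ whenever $y$ arises from $x$ by changing one 0 to 1. For a set $T$ of nodes, let $\mathrm{in}(T)$ be the total capacity of the arcs entering $T$.

Let $L$ be a multiple of $1/\alpha$, to be chosen below, and put $\rho=Ld_0$. The ground set $E$ has $2Ld_v$ elements at each node $(v,x)\in\Omega$, and none at the copies. Write $E(T)$ for the set of elements at the nodes of $T$. For $Y\subseteq E$ define

$$r_0(Y)=\min_T\bigl\{|Y\setminus E(T)|+L\,d(T\cap\Omega)+L\,\mathrm{in}(T)\bigr\}. \tag{13}$$

**Proposition 12.** *For a suitable $L$ of polynomial size, a GF($p$)-representation of a matroid $N$ on $E$ can be constructed in randomized polynomial time so that, with probability at least $0.99$,*

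$$|r(Y)-r_0(Y)|\le\alpha\rho\qquad\text{for all }Y\subseteq E. \tag{14}$$

**Proof.** Form a matrix with $Ld_v$ rows for each node $(v,x)\in\Omega$, and $Lc$ rows for each arc of capacity $c$. Its columns are $E$ together with an auxiliary set $Q$, which has $Lc$ columns at the tail of each arc of capacity $c$. Call an entry *free* if its row belongs to the node of its column, or to an arc incident with that node. Choose the free entries independently and uniformly from GF($p$), and set the others to zero. Let $N$ be the matroid of this matrix with $Q$ contracted.

Let $\nu(Y)$ be the largest number of free entries in distinct rows and distinct columns of $Y\cup Q$. Columns at the same node have the same free positions. So some minimum cover of the free entries consists, for a node set $T$, of the columns outside $T$ and the rows of all nodes and arcs that meet $T$. Its size is $|Q|$ plus the expression in (13). By König's theorem, $\nu(Y)=|Q|+r_0(Y)$. The rank of $Y\cup Q$ is at most $\nu(Y)$.

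Choose a polynomially bounded integer $b\ge10$, independent of $L$, such that there are at most $bL$ columns and at most $b$ pairs consisting of a row class and a column class. Here a class consists of the rows, or columns, belonging to one node or arc. Put $L=2b^3/\alpha^2$ and $t=\alpha L/b$, so that $t^2=2bL$.

For a fixed $Y$, take $\nu(Y)$ free entries as above and group them by their pairs of classes. This gives a square submatrix of size $\nu(Y)$ with at most $b$ diagonal blocks, all of whose entries are free. Process the blocks in order, enlarging a nonsingular submatrix within the blocks already processed. Conditionally on all entries outside the next block, the Schur complement on that block is a uniformly random square matrix. We can enlarge the nonsingular submatrix by the rank of this complement.

A uniformly random $j\times j$ matrix has corank at least $t$ with probability at most $4p^{t(j-t)}p^{-tj}\le4\cdot2^{-t^2}$, by a union bound over the $t$-dimensional subspaces that could lie in its kernel. So, except with probability at most $2^{bL}\cdot4b\cdot2^{-2bL}<0.01$, every set $Y\cup Q$ has rank at least $\nu(Y)-bt\ge\nu(Y)-\alpha\rho$. Since $r(Y)=\operatorname{rank}(Y\cup Q)-\operatorname{rank}(Q)$ and $r_0(\emptyset)=0$, this gives (14). □

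Assign the interval $[0,1]$ to every element. Then $Z(B)=\max_{Y\in\Phi}|Y\setminus B|=r(E\setminus B)$ for each base $B$.

**Proposition 13.** *Suppose that (14) holds. Then $Z(X^*)\le(1/2+3\alpha)\rho$ in the Yes case, and $Z(X^*)\ge(1-3\alpha)\rho$ in the No case.*

**Proof.** In the Yes case, take $U$ from Proposition 11 and let $Y=E(\Omega\setminus U)$, so that $|Y|=\rho$. Pair each node $\omega_0=(v,x)\in U$ with the node $\omega_1$ obtained by flipping coordinate $i_v$. The paths $\omega_0\to\omega_0'\to\omega_1'\to\omega_1$ are disjoint, and each arc of such a path has capacity $d_v$.

For every $T$, each pair contributes at least $2Ld_v$ to (13). Indeed, if $\omega_1\notin T$, this comes from the first term. Otherwise $\omega_1$ contributes $Ld_v$, and a further $Ld_v$ arises because either $\omega_0\in T$ or the path enters $T$. Hence $r_0(Y)=|Y|$, and by (14) some base $B$ misses at most $\alpha\rho$ elements of $Y$.

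Let $T$ consist of $U$ and the copies of its nodes. No arc between two copies enters $T$, so $\mathrm{in}(T)=\mathrm{cut}(U)$. Thus $r_0(E\setminus Y)\le(1/2+\alpha)\rho$, and

$$Z(B)\le r(E\setminus Y)+\alpha\rho\le(1/2+3\alpha)\rho.$$

In the No case, let $B$ be any base. Since $|B|\le r_0(B)+\alpha\rho$, every node set $T'$ satisfies

$$|B\cap E(T')|\le L\,d(T'\cap\Omega)+L\,\mathrm{in}(T')+\alpha\rho. \tag{15}$$

Let $T$ attain the minimum in (13) for $E\setminus B$, and put $U=\Omega\setminus T$. As $\mathrm{in}(T)\ge\mathrm{cut}(U)$,

$$r_0(E\setminus B)\ge|E(U)\setminus B|+L\,d(\Omega\setminus U)+L\,\mathrm{cut}(U). \tag{16}$$

If $\mathrm{cut}(U)>d_0$, this is at least $\rho$. Otherwise, let $T'$ consist of $U$ and of all $2^k$ copies $(v,x)'$ for each $v$ with $|U_v|>2^{k-1}$. No arc between two copies enters $T'$, so (12) gives $\mathrm{in}(T')\le\mathrm{cut}(U)+\alpha d_0$. Using (15) and $|E(U)|=2L\,d(U)$, we obtain

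$$|E(U)\setminus B|\ge L\,d(U)-L\,\mathrm{cut}(U)-2\alpha\rho.$$

In both cases (16) yields $r_0(E\setminus B)\ge(1-2\alpha)\rho$. By (14), $Z(B)\ge(1-3\alpha)\rho$. □

**Theorem 2.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every prime $p$ and every $\varepsilon>0$, no randomized polynomial time algorithm has expected ratio $2-\varepsilon$ for problem ROB on matroids given by matrices over GF($p$), even if all intervals equal $[0,1]$.*

**Proof.** Suppose there is such an algorithm. By Markov's inequality, a constant number of runs gives ratio $2-\varepsilon/2$ with probability at least $0.9$. Choose $\alpha$ so that $(2-\varepsilon/2)(1/2+3\alpha)<1-3\alpha$. Build the matroid of Proposition 12, and answer Yes exactly when the best base found has maximal regret below $(1-3\alpha)\rho$. By Proposition 13, the answer is correct with probability greater than $2/3$. Under UGC this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

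The two theorems together give the dichotomy.

**Theorem 3.** *Assume UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $q$ be a power of a prime $p$, and let $\mathcal C$ be a nonempty minor-closed class of GF($q$)-representable matroids. Problem ROB on matroids from $\mathcal C$, given by matrices over GF($q$), has a randomized polynomial time algorithm with a constant expected ratio smaller than 2 if and only if $\mathcal C$ omits some GF($p$)-representable matroid.*

**Proof.** If such a matroid $H$ is omitted, then no member of $\mathcal C$ has a minor isomorphic to $H$, and Theorem 1 applies. Otherwise $\mathcal C$ contains all the instances of Theorem 2. □

## References

[1] I. Aron, P. Van Hentenryck, On the complexity of the robust spanning tree problem with interval data, Oper. Res. Lett. 32 (2004) 36–40.

[2] I. Averbakh, V. Lebedev, Interval data minmax regret network optimization problems, Discrete Appl. Math. 138 (2004) 289–301.

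[3] S. Chawla, R. Krauthgamer, R. Kumar, Y. Rabani, D. Sivakumar, On the hardness of approximating multicut and sparsest-cut, Comput. Complexity 15 (2006) 94–114.

[4] E. Conde, A 2-approximation for minmax regret problems via a mid-point scenario optimal solution, Oper. Res. Lett. 38 (2010) 326–327.

[5] J. Davies, M. Hatzel, K. Knauer, R. McCarty, T. Ueckerdt, Girth in GF(q)-representable matroids, arXiv:2504.21797, 2025.

[6] J. Geelen, B. Gerards, G. Whittle, The highly connected matroids in minor-closed classes, Ann. Comb. 19 (2015) 107–123.

[7] J. Geelen, P. Nelson, Matroids denser than a clique, J. Combin. Theory Ser. B 114 (2015) 51–69; arXiv:1409.0777.

[8] J. Geelen, G. Whittle, Cliques in dense GF(q)-representable matroids, J. Combin. Theory Ser. B 87 (2003) 264–269.

[9] M. Grötschel, L. Lovász, A. Schrijver, The ellipsoid method and its consequences in combinatorial optimization, Combinatorica 1 (1981) 169–197.

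[10] D. Haussler, Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension, J. Combin. Theory Ser. A 69 (1995) 217–232.

[11] A. Kasperski, P. Zieliński, An approximation algorithm for interval data minmax regret combinatorial optimization problems, Inform. Process. Lett. 97 (2006) 177–180.

[12] A. Kasperski, P. Zieliński, Inapproximability of minmax regret optimization problems with interval costs, arXiv:2612.24935, 2026.

[13] S. Khot, On the power of unique 2-prover 1-round games, in: Proc. 34th ACM Symp. on Theory of Computing, 2002, pp. 767–775.

[14] P.-H. Lee, M.-T. Tsai, H.-L. Wang, On the complexity of finding 1-center spanning trees, in: Proc. 19th Internat. Symp. on Algorithms and Data Structures, 2025.

[15] W. Mader, Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte, Abh. Math. Sem. Univ. Hamburg 37 (1972) 86–97.

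[16] A. Mastin, P. Jaillet, S. Chin, Randomized minmax regret for combinatorial optimization under uncertainty, arXiv:1401.7043, 2014.

[17] R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014.

[18] OpenAI, The Unique Games Theorem, preprint, github.com/openai/math, 2026.

[19] J. Oxley, Matroid Theory, second ed., Oxford University Press, 2011.
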